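\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Convergence of Median Anchored Clipping: Correcting the Bound With a Short Symmetry Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
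\maketitle

\begin{abstract}
Median anchored clipping (MAC) protects over-the-air federated learning from heavy-tailed noise by clipping each gradient entry around the median of all entries.
Li et al.\ introduced the method together with a non-convex convergence bound.
However, that bound is false as printed, so it cannot be proved at full strength.
Its derivation drops a factor from the residual term, and restoring the factor does not suffice in low dimension or under arbitrary fading.
We give a short proof of the restored bound, with slightly better constants, for unit channel gains and all sufficiently large model dimensions.
It covers every tail index, noise scale, learning rate and threshold in the original statement, and it treats the true median without approximation.
The key observation is that permutation symmetry makes the averaged Jacobian of MAC almost constant off its diagonal.
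We also show that finite-variance fading adds an explicit error, and we give a counterexample for each change made to the statement.
\end{abstract}

\section{Introduction}

In over-the-air (OTA) federated learning (FL), clients transmit their gradients simultaneously and the radio channel adds them up.
The server receives the sum together with interference, which is often modeled as $\alpha$-stable and then has infinite variance \cite{yang}.
To stabilize training, Li et al.\ \cite{li} proposed median anchored clipping (MAC) and stated a convergence bound for smooth non-convex objectives.

Clipping under symmetric noise has a well-developed theory.
The idea of averaging an odd nonlinearity over the noise goes back at least to Polyak and Tsypkin \cite{polyak}.
It has been applied to norm clipping \cite{chenwuhong} and to general bounded nonlinearities that act entrywise or radially \cite{jakovetic,armacki}.
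Without symmetry, clipping is known to leave a bias \cite{koloskova}.
Other remedies for heavy tails include medians of independent gradient samples \cite{puchkin} and variance reduction \cite{zhao}.
These results do not cover MAC, which is unbounded and couples the entries of a single gradient through their median.

The only analysis of MAC known to us is that of \cite{li}.
It tracks the clipped entries with random selection matrices and a case analysis.
It also replaces the channel gains by their mean, replaces the median by an average, and treats the noise at the median entry as an independent sample.
In its last step, only one of two terms is divided by the descent coefficient.
The resulting inequality is false.

We follow the averaging approach of \cite{polyak,chenwuhong,jakovetic,armacki} and the standard descent argument \cite{ghadimi}.
The new ingredient is a single comparison between entries of the averaged Jacobian, which replaces the selection matrices, the case analysis and both approximations of the median.
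This paper makes three contributions:
\begin{itemize}
\item We prove the bound of \cite{li} with the missing factor restored, for unit gains and large dimension (Theorem~\ref{thm:main}). The only external input is a standard estimate of the stable density.
\item We extend it to all fading laws with unit mean and finite variance (Theorem~\ref{thm:fading}).
\item We show that the missing factor, a condition on the dimension and a dependence on the fading are all necessary (Proposition~\ref{prop}).
\end{itemize}

\section{System Model}

\subsection{Setting}
We use the model of \cite{li}.
A server and $N$ clients minimize $f=\frac1N\sum_{n=1}^N f_n$ over $\mathbb{R}^d$, where $f_n$ is the differentiable loss of client $n$.
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\one$ for the all-ones vector.

\subsection{Aggregation Over the Air}
Training starts from a fixed $\bw_0$. In round $k$ the server receives
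\begin{equation}
\bg_k=\frac1N\sum_{n=1}^N h_{n,k}\nabla f_n(\bw_k)+\bxi_k .
\end{equation}
The gains $h_{n,k}$ have mean $1$ and variance at most $\sigma^2$.
The entries of $\bxi_k$ have characteristic function $e^{-|\tau t|^\alpha}$, with $0<\alpha\le2$ and $\tau>0$.
All gains and noise entries are independent.
By \emph{unit gains} we mean $\sigma=0$, the case to which the appendix of \cite{li} passes at its outset.

\subsection{The Noise Density}
Let $\bxi=(\xi_1,\dots,\xi_d)$ be a generic noise vector and $\varphi$ the density of $\xi_1$.
For $\alpha<2$, the standard estimates \cite[(2.8), (2.11)]{chenzhang} state that $\varphi(x)$ lies between two positive multiples of $(1+|x|)^{-1-\alpha}$, and that $|\varphi'(x)|$ is at most a multiple of $(1+|x|)^{-2-\alpha}$. Hence
\begin{equation}\label{eq:density}
\lambda:=\sup_x\frac{|\varphi'(x)|}{\varphi(x)}<\infty,\qquad
\PP\{|\xi_1|>t\}=O(t^{-\alpha}).
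\end{equation}
By scaling, $\lambda\tau$ depends only on $\alpha$.
The tail bound also holds in the Gaussian case $\alpha=2$.

\section{Median Anchored Clipping}

\subsection{The Method}
Let $\med(\bx)$ be the middle entry of $\bx$ in sorted order, or the average of the two middle entries if $d$ is even.
Put $\clip_C(t)=\max\{-C,\min\{t,C\}\}$.

\begin{definition}[\cite{li}]
\textit{The MAC map $M:\mathbb{R}^d\to\mathbb{R}^d$ and the server update are}
\begin{align}
M(\bx)_i&=\med(\bx)+\clip_C\big(x_i-\med(\bx)\big),\\
\bw_{k+1}&=\bw_k-\eta M(\bg_k).
\end{align}
\end{definition}

\subsection{Convergence Analysis}
The three assumptions of \cite{li} are in force throughout.

\begin{assumption}
\textit{$f(\bw)\ge f(\bw^*)$ for all $\bw$.}
\end{assumption}

\begin{assumption}\label{as:smooth}
\textit{For all $\bw$ and $\bz$,}
\[
f(\bw+\bz)\le f(\bw)+\langle\nabla f(\bw),\bz\rangle+\tfrac L2\|\bz\|^2 .
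\]
\end{assumption}

\begin{assumption}
\textit{$\|\nabla f_n(\bw)\|\le G$ for all $n$ and $\bw$.}
\end{assumption}

Fix $C>\sqrt2G$ and put $r=C/\sqrt2-G$. The constants used in \cite[Appendices B and C]{li} are
\begin{equation}
p_C=\PP\{|\xi_1|\le r\},\qquad V_C=p_Cr^2+(1-p_C)C^2 .
\end{equation}
Write $\Delta=f(\bw_0)-f(\bw^*)$ and
\[
\mathcal{E}_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bw_k)\|^2 .
\]
For $0<\eta<2/L$, Theorem~1 of \cite{li} asserts that
\begin{equation}\label{eq:printed}
\mathcal{E}_K\le\frac{2\Delta}{Kp_C(2-\eta L)\eta}+\frac12\eta^2dLV_C .
\end{equation}
Had its last step divided both terms by $(1-\eta L/2)\eta p_C$, the derivation would have ended with the \emph{restored bound}
\begin{equation}\label{eq:restored}
\mathcal{E}_K\le\frac{2\Delta}{Kp_C(2-\eta L)\eta}+\frac{\eta dLV_C}{p_C(2-\eta L)} .
\end{equation}
We deduce this bound from the following one-step estimate.

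\begin{lemma}\label{lem}
\textit{There is $d_0=d_0(\alpha,\tau,G,C)$ such that, whenever $d\ge d_0$ and $\|\bv\|\le G$,}
\begin{align}
\langle\bv,\E M(\bv+\bxi)\rangle&\ge p_C\|\bv\|^2,\label{eq:align}\\
\E\|M(\bv+\bxi)\|^2&\le dV_C.\label{eq:moment}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
\textit{Suppose that $C>\sqrt2G$, $d\ge d_0$ and $\sigma=0$. Then, for all $\eta>0$ and $K\ge1$,}
\begin{equation}\label{eq:main}
\mathcal{E}_K\le\frac{\Delta}{Kp_C\eta}+\frac{\eta dLV_C}{2p_C}.
\end{equation}
\textit{In particular, \eqref{eq:restored} holds for all $0<\eta<2/L$.}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{theorem}\label{thm:fading}
\textit{Suppose that $C>\sqrt2G$ and $d\ge\max\{d_0,16G^2/\tau^2\}$, and put $\nu=\sigma G/\sqrt N$. If $\alpha<2$, then for all $\eta>0$ and $K\ge1$,}
\begin{align}
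\mathcal{E}_K\le{}&\frac{\Delta}{Kp_C\eta}+\frac{\eta dL(\sqrt{V_C}+\nu)^2}{2p_C}\notag\\
&+\frac{G\nu}{p_C}\Big(c_\alpha+\frac{4\nu}{\tau}\Big),\label{eq:fading}
\end{align}
\textit{where $c_\alpha$ depends only on $\alpha$. If $\alpha=2$, the same holds with $\sqrt d$ in place of $c_\alpha$.}
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
\textit{The threshold $d_0$ does not depend on $\eta$, $K$, $L$ or $N$.
Taking $\eta$ proportional to $K^{-1/2}$ in \eqref{eq:main} therefore gives $\mathcal{E}_K=O(K^{-1/2})$ for every tail index and scale, even when the noise has no mean.
This is the kind of robustness claimed in \cite{li}.}
\end{remark}

\begin{remark}
\textit{We have not optimized $d_0$, and it can be large.
For $\alpha<2$ and any $d>4/\alpha$, the same proof gives \eqref{eq:main} with $p_C,V_C$ replaced by the numbers $\tilde p_d,\tilde V_d$ of \eqref{eq:pd} and \eqref{eq:Vd}, provided $\tilde p_d>0$.
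For each such $d$, this proviso holds once $C$ is large enough.}
\end{remark}

\section{Counterexamples}

\subsection{Setup}
This section explains the changes to the original statement. It is not used in the proofs of the theorems.
Fix any $d\ge1$, $\alpha\in(0,2]$ and $C>\sqrt2$.
Let $\psi=\clip_1$, $H(y)=\int_0^y\psi(t)\,dt$ and $\be=\one/\sqrt d$. Give every client the loss
\[
f(\bw)=L^{-1}H\big(L\langle\be,\bw\rangle\big).
\]
The assumptions hold with $G=1$ and $\bw^*=\boldsymbol{0}$.
The variables $Z_k=\langle\be,M(\bxi_k)\rangle$ are independent copies of the symmetric variable $Z=\langle\be,M(\bxi)\rangle$, and
\begin{equation}\label{eq:Z}
|Z|\ge\sqrt d\,\big(|\med(\bxi)|-C\big).
\end{equation}
In particular, $\PP\{Z\ne0\}>0$.

\subsection{Evaluation of the Bounds}
\begin{proposition}\label{prop}
\textit{For these losses, the following hold.}
\begin{itemize}
\item[(a)] \textit{The printed bound \eqref{eq:printed} is false for every $\tau$ and every fading law, whatever value in $(0,1]$ is assigned to $p_C$.}
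\item[(b)] \textit{With unit gains and $L=1$,}
\begin{equation}\label{eq:lower}
\liminf_{\eta\downarrow0}\ \liminf_{K\to\infty}\ \mathcal{E}_K/\eta\ \ge\ \tfrac14\E Z^2>0,
\end{equation}
\textit{so no residual of order $o(\eta)$ is possible. Moreover, \eqref{eq:restored} is false in the given dimension if $\tau$ is large enough.}
\item[(c)] \textit{For every $\tau$, \eqref{eq:restored} is false for some fading law with unit mean and finite variance.}
\end{itemize}
\end{proposition}

\begin{IEEEproof}
(a) Take $\bw_0=\boldsymbol{0}$, $\eta=1/L$ and $K=2$.
Then $\bg_0=\bxi_0$, so $\mathcal{E}_2=\frac12\E\psi(Z)^2$, a positive number independent of $L$.
The right side of \eqref{eq:printed} is at most $dC^2/(2L)$. Let $L\to\infty$.

(b) Put $y_k=\langle\be,\bw_k\rangle$. Since $M(\bx+t\one)=M(\bx)+t\one$,
\[
y_{k+1}=y_k-\eta\psi(y_k)-\eta Z_k .
\]
Let $a_k=\E\cos y_k$ and $b_k=\E\psi(y_k)^2=\E\|\nabla f(\bw_k)\|^2$.
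Take $\eta\le2$ so small that $\delta:=1-\E\cos(\eta Z)\le1$.
Taylor's formula and $|\sin y|\le|\psi(y)|$ give $\cos(y-\eta\psi(y))\le\cos y+2\eta\psi(y)^2$.
Also $\cos y\ge1-2\psi(y)^2$.
As $Z_k$ is symmetric and independent of $y_k$,
\[
a_{k+1}\le(1-\delta)(a_k+2\eta b_k)\le a_k-\delta+2(\delta+\eta)b_k .
\]
Summing yields $\liminf_K\mathcal{E}_K\ge\delta/(2\delta+2\eta)$.
Fatou's lemma gives $\liminf_{\eta\downarrow0}\delta/\eta^2\ge\frac12\E Z^2$, and \eqref{eq:lower} follows.

Thus \eqref{eq:restored} would force $\E Z^2\le2dC^2/p_C$.
As $\tau\to\infty$, the right side is $O(\tau)$, whereas \eqref{eq:Z} and scaling bound the left side below by a positive multiple of $\tau^2$.

(c) Take $L=1$ and $\bw_0=\be$. Choose $\eta$ and then $K$ so that the right side of \eqref{eq:restored} is below $1/4$.
Let each gain equal $1/\epsilon$ with probability $\epsilon$, and $0$ otherwise.
Given that all $NK$ gains vanish, $y_k$ is symmetric about $1$, so $\psi(y_k)=1$ with probability at least $1/2$.
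Hence $\mathcal{E}_K\ge\frac12(1-\epsilon)^{NK}$, which exceeds $1/4$ for small $\epsilon$.
\end{IEEEproof}

\section{Conclusion}
The convergence bound of \cite{li} needs a residual of order $\eta$, a condition on the dimension and a term for fading.
With these changes it holds for the exact MAC algorithm, with the original constants $p_C$ and $V_C$.
The reason is that, up to a vanishing error, the averaged Jacobian of MAC is a positive diagonal matrix plus a nonnegative multiple of $\one\one^\top$.

\section{Appendix}
Appendices A--C contain the whole proof of Theorem~\ref{thm:main}. Appendix D adds fading.

\subsection{Prerequisites}

\noindent\textit{1) The median is small.}
Let $\mu_d=\sup_{\|\bv\|\le G}|\med(\bv+\bxi)|$. We claim that
\begin{equation}\label{eq:median}
\E\mu_d^2\to0\qquad(d\to\infty).
\end{equation}
Fix $t>0$. At most $G^2/t^2$ entries of $\bv$ exceed $t$ in modulus.
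So if $\mu_d>2t$, then at least $d/2-G^2/t^2$ of the $\xi_i$ lie above $t$, or that many lie below $-t$.
Since $\PP\{\xi_1>t\}<1/2$, the law of large numbers gives $\mu_d\to0$ in probability.
If $\mu_d>G+t$, then at least half of the $|\xi_i|$ exceed $t$, so a union bound gives
\[
\PP\{\mu_d>G+t\}\le\min\big\{1,\,4\PP\{|\xi_1|>t\}\big\}^{d/2}.
\]
By \eqref{eq:density}, $\E\mu_d^2$ is finite for $d>4/\alpha$, and this tail is $O(t^{-3})$ uniformly in $d\ge6/\alpha$.
Dominated convergence in $\E\mu_d^2=\int_0^\infty2t\,\PP\{\mu_d>t\}\,dt$ proves \eqref{eq:median}.

\smallskip
\noindent\textit{2) The averaged Jacobian.}
The entry $M(\bx)_i$ is the middle one of $\med(\bx)-C$, $x_i$ and $\med(\bx)+C$.
Hence $M$ is continuous, piecewise affine, odd and nondecreasing in each coordinate.
It commutes with permutations of the coordinates, and $M(\bx+t\one)=M(\bx)+t\one$.
Its Jacobian $DM$ exists off finitely many hyperplanes, and by the last identity and monotonicity it has nonnegative entries and row sums $1$ (cf.\ \cite{crandall}).
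The same is then true of
\[
A(\bu)=\E\,DM(\bu+\bxi).
\]
For $d>4/\alpha$ put $\Phi(\bu)=\E M(\bu+\bxi)$. Symmetry gives $\Phi(\boldsymbol{0})=\boldsymbol{0}$, and integration along a segment gives
\begin{equation}\label{eq:ftc}
\Phi(\bu)-\Phi(\bu')=\int_0^1A\big(\bu'+t(\bu-\bu')\big)(\bu-\bu')\,dt .
\end{equation}

\smallskip
\noindent\textit{3) Shifting the noise.}
For $\alpha<2$, the function $\log\varphi$ is $\lambda$-Lipschitz.
Comparing product densities, as for the Laplace mechanism \cite{dwork}, shows that every measurable $F\ge0$ satisfies
\begin{equation}\label{eq:shift}
\E F(\bu+\bxi)\le e^{\lambda\|\bu-\bu'\|_1}\,\E F(\bu'+\bxi).
\end{equation}

\subsection{Proof of Lemma 1}
Suppose first that $\alpha<2$. Fix $\|\bu\|\le G$ and write $A=A(\bu)$.

\smallskip
\noindent\textit{1) Diagonal entries.}
Adding $\bu$ to $\bxi$ moves the median by an amount between $\min_ju_j$ and $\max_ju_j$, and $|u_i-u_j|\le\sqrt2G$.
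So entry $i$ of $\bu+\bxi$ is unclipped whenever $|\xi_i-\med(\bxi)|<C-\sqrt2G=\sqrt2r$. Therefore
\[
A_{ii}\ge q_d:=\PP\{|\xi_1-\med(\bxi)|<\sqrt2r\}.
\]

\noindent\textit{2) Off-diagonal entries.}
Take $i\ne j$ and $i'\ne j'$, and obtain $\bu'$ from $\bu$ by setting these at most four coordinates to zero.
Permutation symmetry gives $A_{ij}(\bu')=A_{i'j'}(\bu')$. Applying \eqref{eq:shift} twice, we get
\begin{equation}\label{eq:swap}
A_{ij}\le e^{2\lambda\|\bu-\bu'\|_1}A_{i'j'} .
\end{equation}
Here $\|\bu-\bu'\|_1\le2G$. As the rows sum to $1$, some off-diagonal entry is at most $(1-q_d)/(d-1)$, so all of them are at most
\[
\beta:=e^{4\lambda G}(1-q_d)/(d-1).
\]
Now let $i',j'$ index the two entries of $\bu$ of smallest modulus, and put $a=A_{i'j'}$.
Then $\|\bu-\bu'\|_1\le2(|u_i|+|u_j|)$.
Using \eqref{eq:swap} in both directions and $1-e^{-t}\le t$, we obtain
\[
|A_{ij}-a|\le4\lambda\beta\,(|u_i|+|u_j|)\qquad(i\ne j).
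\]

\noindent\textit{3) Alignment.}
Since $0\le a\le\beta$, every $\bv$ satisfies
\begin{align*}
\bv^\top A\bv
&=\sum_i(A_{ii}-a)v_i^2+a\langle\one,\bv\rangle^2+\sum_{i\ne j}(A_{ij}-a)v_iv_j\\
&\ge(q_d-\beta)\|\bv\|^2-8\lambda\beta\|\bv\|_1\sum_i|u_iv_i| .
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pd}
\bv^\top A\bv\ge\tilde p_d\|\bv\|^2,\qquad
\tilde p_d:=q_d-\beta\big(1+8\lambda G\sqrt d\big).
\end{equation}
For $\|\bv\|\le G$, \eqref{eq:ftc} now gives $\langle\bv,\Phi(\bv)\rangle=\int_0^1\bv^\top A(t\bv)\bv\,dt\ge\tilde p_d\|\bv\|^2$.
By \eqref{eq:median} and $\beta=O(1/d)$, we have $\tilde p_d\to\PP\{|\xi_1|<\sqrt2r\}>p_C$.
This proves \eqref{eq:align} for large $d$.

\smallskip
\noindent\textit{4) Second moment.}
The entry $M(\bx)_i$ lies between $x_i$ and $\med(\bx)$, within distance $C$ of the latter. Thus
\[
|M(\bv+\bxi)_i|\le\min\{|\xi_i|,C\}+|v_i|+\mu_d .
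\]
Minkowski's inequality gives $\E\|M(\bv+\bxi)\|^2\le d\tilde V_d$, where
\begin{equation}\label{eq:Vd}
\tilde V_d^{1/2}:=\big(\E\min\{\xi_1^2,C^2\}\big)^{1/2}+\frac{G}{\sqrt d}+\big(\E\mu_d^2\big)^{1/2}.
\end{equation}
By \eqref{eq:median}, $\tilde V_d\to\E\min\{\xi_1^2,C^2\}$.
Splitting at $|\xi_1|=r$ shows that this limit is strictly below $V_C$.
This proves \eqref{eq:moment} for large $d$.

\smallskip
\noindent\textit{5) The Gaussian endpoint.}
For $\alpha=2$, only \eqref{eq:pd} needs a substitute. Rescale so that $\xi_1$ has variance $1$, and put $\ell=3\sqrt{\log d}$.
The density proportional to $\exp(-\int_0^x\clip_\ell(t)\,dt)$ has an $\ell$-Lipschitz logarithm and is within $O(e^{-\ell^2/2})=O(d^{-4})$ of $\varphi$ in total variation.
Using it for all $d$ noise entries changes $q_d$ and each $A_{ij}$ by $O(d^{-3})$.
The proof of \eqref{eq:pd} applies to this noise with $\lambda=\ell$, and $e^{4\ell G}=d^{o(1)}$.
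Hence the Gaussian matrix satisfies $\bv^\top A\bv\ge(q_d-o(1))\|\bv\|^2$ uniformly in $\|\bu\|\le G$, which suffices.
\hfill$\square$

\subsection{Proof of Theorem 1}
With unit gains, $\bg_k=\nabla f(\bw_k)+\bxi_k$ and $\|\nabla f(\bw_k)\|\le G$.
Assumption~\ref{as:smooth} and Lemma~\ref{lem}, applied conditionally on $\bw_k$, give
\[
\E f(\bw_{k+1})\le\E f(\bw_k)-\eta p_C\E\|\nabla f(\bw_k)\|^2+\tfrac12\eta^2dLV_C .
\]
These expectations are finite because $f$ is $G$-Lipschitz and the steps are square integrable.
Sum over $k<K$, use $f(\bw_K)\ge f(\bw^*)$, and divide by $K\eta p_C$ to obtain \eqref{eq:main}.
The right side of \eqref{eq:restored} is that of \eqref{eq:main} multiplied by $2/(2-\eta L)\ge1$.
\hfill$\square$

\subsection{Proof of Theorem 2}
A matrix with nonnegative entries and row sums $1$ has norm at most $\sqrt d$, so $M$ and $\Phi$ are $\sqrt d$-Lipschitz.
For $\alpha<2$ we first show that
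\begin{equation}\label{eq:lip}
\|A(\bz)\|\le c_\alpha\quad\text{whenever }\|\bz\|\le\tau\sqrt d/2 .
\end{equation}
Let $\pi_j(\bz)$ be the probability that $x_j$ is a middle entry of $\bx=\bz+\bxi$.
Then $\sum_j\pi_j(\bz)\le2$, and $A_{ij}(\bz)\le\pi_j(\bz)$ for $i\ne j$.
Choose $R=R(\alpha)$ with $\PP\{|\xi_1|>R\tau\}=2^{-8}$.

At least $3d/4$ entries of $\bz$ have modulus at most $\tau$.
So if a middle entry of $\bx$ has modulus above $(R+1)\tau$, then at least $d/4$ of the $|\xi_l|$ exceed $R\tau$.
This has probability at most $2^d(2^{-8})^{d/4}=2^{-d}$.
When $|x_j|\le(R+1)\tau$, we have
\[
\varphi(x_j-z_j)\le\varphi(0)\le e^{\lambda\tau(R+1)}\varphi(x_j),
\]
where the first inequality holds because the characteristic function is positive.
If $\bz'$ denotes $\bz$ with entry $j$ set to zero, it follows that
\[
\pi_j(\bz)\le2^{-d}+e^{\lambda\tau(R+1)}\pi_j(\bz').
\]
The argument for \eqref{eq:swap} gives $\pi_j(\bz')\le e^{2\lambda\tau}\pi_l(\bz')$ whenever $|z'_l|\le\tau$.
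Summing over these $l$ yields $\pi_j(\bz')\le3e^{2\lambda\tau}/d$.
So the off-diagonal entries of $A(\bz)$ are at most $(1+3e^{\lambda\tau(R+3)})/d$, and \eqref{eq:lip} holds with $c_\alpha=2+3e^{\lambda\tau(R+3)}$.

Now condition on $\bw_k$, and put $\bv=\nabla f(\bw_k)$ and $\bu=\bg_k-\bxi_k$.
Independence of the gains gives $\E\|\bu-\bv\|^2\le\nu^2$.
Since $G\le\tau\sqrt d/4$, either \eqref{eq:lip} applies on the whole segment from $\bv$ to $\bu$, or $\sqrt d<4\|\bu-\bv\|/\tau$.
In both cases \eqref{eq:ftc} gives
\[
\|\Phi(\bu)-\Phi(\bv)\|\le c_\alpha\|\bu-\bv\|+4\|\bu-\bv\|^2/\tau .
\]
For $\alpha=2$ this is immediate with $\sqrt d$ in place of $c_\alpha$.
Together with Lemma~\ref{lem} and the Lipschitz bound on $M$, this shows that
\begin{align*}
\E\langle\bv,M(\bg_k)\rangle&\ge p_C\|\bv\|^2-G\nu(c_\alpha+4\nu/\tau),\\
\E\|M(\bg_k)\|^2&\le d\big(\sqrt{V_C}+\nu\big)^2 .
\end{align*}
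Inserting these two bounds into the argument of Appendix C proves \eqref{eq:fading}.
\hfill$\square$

\end{document}
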